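\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\slot}[1]{\langle #1 \rangle}
\newcommand{\MMR}{\textsc{mmr} $1||\sum U_j$}

\begin{document}

\begin{frontmatter}

\title{Min-max regret scheduling to minimize the number of late jobs with interval processing times and due-dates is strongly $\Sigma_2^p$-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study single machine scheduling to minimize the number of late jobs, when processing times and due-dates are only known to lie in intervals and a job sequence with the smallest maximum regret is sought. The deterministic problem is solvable in $O(n\log n)$ time. We prove that the decision version of the robust problem is strongly $\Sigma_2^p$-complete, even if all processing times are within a factor $1+\varepsilon$ of each other. Hence, unless the polynomial hierarchy collapses, no exact mixed-integer linear formulation can be constructed even in pseudo-polynomial time. With one exactly known common due-date and data given in binary, it is $\Sigma_2^p$-complete to decide whether the optimal regret is at most one. With exact processing times and interval due-dates the problem is strongly NP-complete, and a schedule with regret at most twice the optimum plus one can be found in $O(n\log n)$ time.
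\end{abstract}

\end{frontmatter}

\section{Introduction}

Minimizing the number of late jobs on one machine is among the oldest tractable scheduling problems \cite{moore}. Its classical solution needs the exact duration and due-date of every job. When a sequence must be fixed in advance, often only lower and upper bounds on these numbers are available. A standard way to choose the sequence is then the min-max regret criterion \cite{kouvelis}. A player announces a schedule, an adversary picks the data from the intervals, and the player pays for the late jobs in excess of the best schedule for these data.

Much of what is known about this criterion concerns 0--1 problems with uncertain linear costs. There the worst-case scenario can be read off the player's solution, so that evaluating the regret takes one run of the nominal algorithm. If this algorithm is polynomial, then the robust problem belongs to NP and has a compact mixed-integer linear program (MIP).

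Uncertain due-dates and processing times do not fit this pattern, since they determine which jobs are on-time. Drwal \cite{drwal} showed that the approach nevertheless survives for jobs of unit length with interval due-dates: the worst-case scenario has an explicit description, which leads to a compact MIP. It is natural to ask how far this extends to jobs whose durations differ, or are uncertain as well.

We answer this question for the unweighted criterion. Unequal durations make the problem strongly NP-complete. Uncertain durations make it complete for $\Sigma_2^p$, the second level of the polynomial hierarchy. This happens with polynomially bounded data, and with durations arbitrarily close to equal.

\subsection{Related Work}

Robust scheduling is surveyed in \cite{kzsurvey}. For an explicit list of scenarios, the min-max number of late jobs is NP-hard to minimize \cite{aloulou,aissi}. For interval data, the min-max regret problem is polynomial for maximum lateness \cite{kasperski}, and NP-hard for total completion time \cite{lebedev}.

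The work closest to ours is due to Drwal. Unit jobs with interval due-dates are treated in \cite{drwal}, where the complexity of the variant with interval processing times is listed as unknown. That variant, with a common due-date, is studied in \cite{drwalp}. The latter paper states that it is NP-hard for equal weights, referring to a submitted manuscript. It evaluates the regret by a MIP, obtains a heuristic by dualizing the relaxation of this MIP, and asks for approximation algorithms. A branch-and-bound method was later given by Drwal and J\'ozefczyk \cite{dj}.

Completeness for $\Sigma_2^p$ is known for interval min-max regret problems whose nominal version is already NP-hard. Deineko and Woeginger \cite{dw} proved it for \textsc{knapsack}, and Gr\"une, Orlin and Wulf \cite{gow} for a large class of NP-hard problems with a linear objective. These results do not apply here, as our nominal problem is polynomial and all weights are equal to one. We know of no earlier $\Sigma_2^p$-completeness result for an interval min-max regret scheduling problem with a polynomial nominal version. The use of such results to exclude compact formulations is explained in \cite{woeginger}.

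\subsection{Contribution of the Paper}

We denote the robust problem by \MMR, and its optimal value by $Z^*$. Completeness statements refer to the question whether $Z^*\le\theta$ for a given integer $\theta$. Our results, summarized in Table \ref{tab:results}, are as follows.

\begin{enumerate}[1)]
\item With interval processing times and interval due-dates, the problem is strongly $\Sigma_2^p$-complete, even for nearly equal processing times. Computing the maximum regret of a single schedule is strongly NP-hard (Section \ref{sec:general}). This is the main result.
\item With interval processing times and a common exact due-date, given in binary, deciding whether $Z^*\le 1$ is $\Sigma_2^p$-complete. Unless the polynomial hierarchy collapses, no polynomial time algorithm has approximation ratio below $2$, even with an NP oracle (Section \ref{sec:common}).
\item With exact processing times and interval due-dates, the problem is strongly NP-complete. An optimal schedule for the earliest due-dates has maximum regret at most $2Z^*+1$ (Section \ref{sec:exact}).
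\end{enumerate}

\begin{table}[ht]
\caption{Complexity of min-max regret for the number of late jobs.}\label{tab:results}
\centering
{\footnotesize
\begin{tabular}{|l|l|l|}
\hline
processing times & exact due-dates & interval due-dates \\
\hline
unit & polynomial & polynomial (\cite{drwal}, see Section \ref{sec:regret}) \\
exact & polynomial \cite{moore} & strongly NP-complete (Theorem \ref{thm:exact}) \\
interval & $\Sigma_2^p$-complete (Theorem \ref{thm:common}) & strongly $\Sigma_2^p$-complete (Theorem \ref{thm:main}) \\
\hline
\end{tabular}}
\end{table}

Section \ref{sec:form} defines the problem and gives a formula for the maximum regret. The three sections that follow it can be read independently. Section \ref{sec:concl} lists the questions left open.

\section{Problem Formulation}\label{sec:form}

\subsection{Definition of Nominal Problem}

There is a set $J$ of $n$ jobs. Job $j$ has a processing time, or length, $p_j>0$ and a due-date $d_j$. A schedule $\pi$ is a permutation of $J$, with positions numbered $1,\ldots,n$. All jobs are executed in this order from time zero, without idle time. We write $C(\pi,j)$ for the completion time of $j$. The job is {\em on-time} if $C(\pi,j)\le d_j$, and {\em late} otherwise. The Moore--Hodgson algorithm \cite{moore} minimizes the number of late jobs in $O(n\log n)$ time.

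For a vector $x$ and a set of indices $A$, we write $x(A)=\sum_{j\in A}x_j$.

\subsection{Definition of Uncertain Problem}

Each job now has intervals $[p_j^-,p_j^+]$ and $[d_j^-,d_j^+]$ with positive integer endpoints. A parameter is {\em exact} if its interval is a single point. A {\em scenario} $S=(p,d)$ selects a real number from every interval, and $\mathcal U$ is the set of all scenarios. Let $F(\pi,S)$ be the number of late jobs of $\pi$ in scenario $S$. The {\em maximum regret} of $\pi$ and the optimal value are
$$
Z(\pi)=\max_{S\in\mathcal U}\Big(F(\pi,S)-\min_{\sigma}F(\sigma,S)\Big),\qquad Z^*=\min_\pi Z(\pi).
$$
We call $\pi$ the player's schedule and $\sigma$ the adversary's schedule. A problem is {\em strongly} complete for a class if it remains complete when all numbers are written in unary.

\subsection{Computation of Maximum Regret}\label{sec:regret}

We first eliminate the choice of due-dates, extending the rule given for unit jobs in \cite{drwal}. Fix $\pi$ and the processing times $p$. Job $j$ is {\em safe} if $C(\pi,j)\le d_j^-$, and {\em unsafe} otherwise. It is {\em credited} in a schedule $\sigma$ if
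\begin{enumerate}[(i)]
\item $C(\sigma,j)\le d_j^+$, and
\item $j$ is safe, or $C(\sigma,j)<C(\pi,j)$.
\end{enumerate}

\begin{lemma}\label{lem:credit}
$Z(\pi)$ is the maximum, over all $p$ and $\sigma$, of the number of credited jobs minus the number of safe jobs.
\end{lemma}

{\em Proof.}
For fixed $p$ and $\sigma$, the difference $F(\pi,S)-F(\sigma,S)$ has one term for each job $j$, and this term depends only on $d_j$. If $j$ is safe, the best choice is $d_j=d_j^+$. It gives $0$ if $j$ is credited and $-1$ if not. If $j$ is unsafe, the term equals $1$ exactly when $C(\sigma,j)\le d_j<C(\pi,j)$. This requires $j$ to be credited, and is then achieved by $d_j=\max\{d_j^-,C(\sigma,j)\}$. For an unsafe job that is not credited, the maximum is $0$, attained at $d_j=d_j^-$.
\qed

\begin{lemma}\label{lem:member}
Deciding whether $Z(\pi)\le\theta$ is in coNP, and \MMR\ is in $\Sigma_2^p$. With exact processing times, \MMR\ is in NP.
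\end{lemma}

{\em Proof.}
We have $Z(\pi)>\theta$ if and only if there are a schedule $\sigma$ and sets $A,L\subseteq J$ with $|A|+|L|-n>\theta$, such that some scenario makes $A$ on-time in $\sigma$ and $L$ late in $\pi$. Given $\sigma$, $A$ and $L$, the last condition is a system of weak and strict linear inequalities, which can be tested in polynomial time. This proves the first two claims.

For exact processing times, put $\delta_j=d_j^+$ if $j$ is safe, and $\delta_j=\min\{d_j^+,C(\pi,j)-1\}$ otherwise. A job is credited exactly when $C(\sigma,j)\le\delta_j$. Hence one run of the Moore--Hodgson algorithm computes $Z(\pi)$.
\qed

\bigskip

The unit-length entry of Table \ref{tab:results} needs a comment. Algorithm A in the arXiv version of \cite{drwal} puts all safe jobs first, which need not be optimal. For the due-date intervals $[1,1]$, $[1,3]$, $[3,3]$ it returns $(1,3,2)$ with regret $1$, whereas $(1,2,3)$ has regret $0$. The claim of polynomial solvability is nevertheless correct. By K\"onig's theorem, the largest number of credited unit jobs is $\min_{0\le k\le n}(k+|\{j:\delta_j>k\}|)$. Both $\delta_j$ and the safety of $j$ depend only on $j$ and its position in $\pi$. So for each $k$, minimizing over $\pi$ is an assignment problem.

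\section{Complexity of the General Case}\label{sec:general}

The reduction uses the fact that due-date intervals define two unrelated orders of the jobs. The player has to follow the lower bounds in order to keep jobs safe, while the adversary follows the upper bounds. Our jobs will represent offers made by suppliers to customers. They are grouped by customers in the first order, and by suppliers in the second.

The processing times link the two orders. Lengthening a job delays the player, but it also delays the adversary, unless the adversary gives that job up. The adversary will be able to give up one job per supplier, and will need a prescribed delay at every customer.

\subsection{An Auxiliary Problem}

An instance of \textsc{supply interdiction} has suppliers $1,\ldots,T$, customers $1,\ldots,N$ with integer demands $h_c\ge0$, and a set of offers. An offer $o$ has a supplier $t(o)$, a customer $c(o)$ and an integer quantity $w(o)\ge1$. A {\em plan} is a set of offers, at most one from each supplier, that delivers exactly $h_c$ to every customer $c$. A plan {\em avoids} a set of suppliers if it uses none of their offers. We are also given a set $G_0$ of $2\nu$ suppliers, where $\nu\ge1$. The question is whether there is $G\subseteq G_0$ with $|G|=\nu$ such that no plan avoids $G$.

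\begin{lemma}\label{lem:supply}
\textsc{supply interdiction} is strongly $\Sigma_2^p$-hard. For a given $G\subseteq G_0$ of size $\nu$, it is strongly NP-hard to decide whether some plan avoids $G$.
\end{lemma}

{\em Proof.}
Let $\varphi(x,y)$ be a CNF formula, where $x=(x_1,\ldots,x_\nu)$. It is $\Sigma_2^p$-complete to decide whether some assignment to $x$ leaves $\varphi$ unsatisfiable \cite{stockmeyer,wrathall}. Replace each literal $\neg x_i$ by a new variable $x_i'$, and denote the resulting clauses by $\varphi_1,\varphi_2,\ldots$. With new variables $z_0,\ldots,z_\nu$, let
$$
\psi=(z_0\vee\cdots\vee z_\nu)\wedge\bigwedge_k(\neg z_0\vee\varphi_k)\wedge\bigwedge_{i=1}^\nu\big((\neg z_i\vee x_i)\wedge(\neg z_i\vee x_i')\big).
$$
The variables of $G_0=\{x_i,x_i':1\le i\le\nu\}$ occur only positively in $\psi$.

Let $G\subseteq G_0$ have size $\nu$. If $G$ contains neither $x_i$ nor $x_i'$ for some $i$, then $\psi$ is satisfied by making only $z_i,x_i,x_i'$ true. Otherwise $G$ contains one variable from each pair, and encodes the assignment in which $x_i$ is false exactly when $x_i\in G$. Setting $G$ to false then forces $z_1,\ldots,z_\nu$ to be false and $z_0$ to be true, and the rest of $G_0$ may be taken to be true. So $\psi$ can be satisfied with $G$ false if and only if $\varphi$ is satisfiable under the encoded assignment.

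Now create a supplier for every variable of $\psi$ and for every occurrence of a literal. Create a customer of demand $1$ for every clause, and a customer of demand $n_\ell$ for every literal $\ell$ that has $n_\ell\ge1$ occurrences. An occurrence of $\ell$ makes two offers: one unit to its clause, and one unit to $\ell$. A variable offers $n_\ell$ units to each of its literals $\ell$ that occurs.

Given a satisfying assignment with $G$ false, serve each true literal by its variable, each false literal by all its occurrences, and each clause by one true occurrence. This plan avoids $G$, because the variables of $G$ have no negative occurrences.

Conversely, take a plan that avoids $G$, and make a variable true exactly when it serves its positive literal. Then $G$ is false. If an occurrence of $\ell$ serves a clause, the other occurrences cannot meet the demand of $\ell$. Hence $\ell$ is served by its variable, and is true. So $\psi$ is satisfied.

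This proves the first claim. For the second, take $\nu=1$, $G=\{x_1\}$ and a formula $\varphi$ in which $x_1$ does not occur.
\qed

\subsection{Construction of the Scheduling Instance}

Take an instance of \textsc{supply interdiction}. By adding a dummy customer and suppliers without offers, we may assume that $h_1=0$, that customer $1$ receives no offers, and that $T>N$. Put $\bar h_c=h_1+\cdots+h_c$ and $h^*=\sum_{c=1}^N\bar h_c$, and define
\begin{align*}
\Gamma&=\nu+h^*+1, & K&=T^2+\Gamma+N\max_o w(o),\\
B&=K+T+\Gamma, & \Lambda&=\sum_{t=1}^T(K+t)-\nu-h^*.
\end{align*}

Supplier $t$ is represented by {\em group} $t$. It consists of one {\em spare job}, one {\em offer job} for each offer of $t$, and, if $t\in G_0$, one {\em key}. We identify offers with their jobs, and write $t(j)$ for the group of a job $j$. Let $g_t$ be the number of jobs in groups $1,\ldots,t$. Let $m_1=\nu$, and for $c\ge2$ let $m_c$ be the number of offers to customer $c$. Put
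$$
e_c=\sum_{i=1}^c(m_i+2),\qquad E=e_N,\qquad H=E+g_T-T+N.
$$

All jobs are listed in Table \ref{tab:jobs}. Job $j$ has the processing time interval $[M+a_j,\,M+b_j]$, where $M$ is an even integer with
$$
M>2\Big(\Lambda+\sum_{j\in J}(|a_j|+|b_j|)\Big).
$$
The offsets $a_j,b_j$ do not depend on $M$. The table uses the notation
\begin{gather*}
\slot{k}=kM+M/2,\qquad D_t=\slot{E+g_t-t},\qquad D=HM+a(J)-\Lambda,\\
\tau_1=1-\nu B,\qquad \tau_c=-\Gamma h_c-\sum_{o:\,c(o)=c}a_o\quad(c\ge2).
\end{gather*}
The threshold is $\theta=n-T-(H-N)-1$.

\begin{table}[ht]
\caption{The jobs of the reduction. The first three rows form the groups.}\label{tab:jobs}
\centering
{\scriptsize
\begin{tabular}{|l|c|c|c|c|c|}
\hline
job & copies & $a_j$ & $b_j$ & $d_j^-$ & $d_j^+$\\
\hline
spare job of $t$ & 1 & $K+t$ & $K+t$ & $1$ & $D_t$\\
offer $o$ & 1 & $K+t(o)-(N+1-c(o))w(o)$ & $a_o+\Gamma w(o)$ & $\slot{e_{c(o)}-1}$ & $D_{t(o)}$\\
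key of $t\in G_0$ & 1 & $K+t-1$ & $B$ & $\slot{\nu}$ & $D_t$\\
\hline
tuner of $c$ & 1 & $\tau_c$ & $\tau_c$ & $\slot{e_c-1}$ & $D$\\
ballast of $c$ & $m_c+1$ & $0$ & $0$ & $1$ & $\slot{e_c-1}$\\
\hline
probe & $N$ & $0$ & $0$ & $1$ & $\slot{n}$\\
blocker & $H-E$ & $0$ & $0$ & $\slot{H}$ & $\slot{n}$\\
\hline
\end{tabular}}
\end{table}

Informally, the player selects $G$ by choosing which $\nu$ keys to make safe. A probe is credited only if the adversary completes it before the player does, so it tests whether the player has been delayed enough. Ballast keeps the adversary busy between the probes, and tuners set the required delays. Blockers occupy the player while the adversary executes the groups.

By the choice of $M$, in every schedule and scenario,
\begin{equation}\label{eq:slot}
\slot{k-1}<\text{completion time at position }k<\slot{k}.
\end{equation}
Moreover, all lengths exceed $1$, and
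$$
\slot{E}\le D_1\le\cdots\le D_T\le\slot{H-1}<D<\slot{H}.
$$
In particular, all intervals are nonempty. We call the jobs other than probes and blockers {\em bounded}. They have $d_j^+\le D$. There are $E-N$ ballast jobs, so the number of bounded jobs is $E+g_T=H+T-N$.

By \eqref{eq:slot}, the safety of a job depends only on its position, and safe jobs lie in the first $H$ positions. Spare jobs, ballast and probes are never safe, and at most $\nu$ keys are safe. The offer jobs, the tuners and $\nu$ keys together number $E-N$. Adding the blockers, we see that at most $H-N$ jobs are safe.

Call $\pi$ {\em regular} if the unsafe jobs in its first $H$ positions are exactly the $N$ probes. Then $H-N$ jobs are safe, namely all offer jobs, tuners and blockers, and exactly $\nu$ keys. Let $G(\pi)$ be the set of suppliers of these keys. By Lemma \ref{lem:credit}, a regular schedule has $Z(\pi)>\theta$ if and only if some $p$ and $\sigma$ leave at most $T$ jobs uncredited.

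For a regular schedule, {\em block} $1$ consists of the safe keys and the tuner of customer $1$. For $c\ge2$, block $c$ consists of the offers to $c$ and the tuner of $c$. Thus block $c$ has $m_c+1$ jobs. Write $q_j=p_j-p_j^-$. By the definition of the $\tau_c$, the total length of blocks $1,\ldots,c$ and of $c$ probes is
\begin{equation}\label{eq:length}
L_c=e_cM+1-\sum_{j\text{ a safe key}}(p_j^+-p_j)+\sum_{o:\,c(o)\le c}q_o-\Gamma\bar h_c .
\end{equation}

We need one more identity. For a set $R$ of group jobs, let $\kappa$ be the number of its keys, and let $\bar w_c$ be the total quantity of its offers to customers $1,\ldots,c$. An offer $o\in R$ is counted in $\bar w_c$ for $N+1-c(o)$ values of $c$, so
\begin{equation}\label{eq:offset}
a(R)=\sum_{j\in R}(K+t(j))-\kappa-\sum_{c=1}^N\bar w_c .
\end{equation}

\subsection{Analysis of the Reduction}

We first show that the player has to use a regular schedule.

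\begin{lemma}\label{lem:irregular}
If $\pi$ is not regular, then $Z(\pi)>\theta$.
\end{lemma}

{\em Proof.}
Fix any processing times. Let $\pi$ have $H-N-k$ safe jobs, where $k\ge0$, and let $X$ be the set of the $N+k$ unsafe jobs in its first $H$ positions. Since $\pi$ is not regular, $X$ contains a job that is not a probe. Blockers in these positions are safe, so this job is bounded.

Let $R$ consist of $X$ and the spare jobs of groups $1,\ldots,T-N$. Then $|R|\le T+k$. If these spare jobs are the only bounded jobs in $R$, then one of them lies in $X$, so $|R|\le T+k-1$. In that case add one more bounded job to $R$. In both cases, $|R|\le T+k$ and $R$ contains at least $T-N+1$ bounded jobs.

The schedule $\sigma$ starts with the bounded jobs outside $R$: the ballast in the order of customers, then groups $1,\ldots,T$, then the tuners. Their positions are at most
\begin{itemize}
\item $e_c-c\le e_c-1$, for the ballast of $c$;
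\item $E-N+g_t-\min\{t,T-N\}\le E+g_t-t$, for group $t$;
\item $(H+T-N)-(T-N+1)=H-1$, for the tuners.
\end{itemize}
So each of them completes by its $d_j^+$. Those that are unsafe stand after position $H$ in $\pi$, as they are not in $X$. Hence all of them are credited.

Next come the unsafe probes and blockers outside $R$, in the order of $\pi$. The $i$th of them has position at most $H-1+i$ in $\sigma$, and at least $H+i$ in $\pi$. By \eqref{eq:slot} it is credited. Then come the safe blockers, which are credited at any position, and finally $R$. Lemma \ref{lem:credit} gives
$$
Z(\pi)\ge n-(T+k)-(H-N-k)=\theta+1,
$$
as required.
\qed

\begin{lemma}\label{lem:plan}
If $\pi$ is regular and some plan avoids $G(\pi)$, then $Z(\pi)>\theta$.
\end{lemma}

{\em Proof.}
Let $R$ contain the safe keys, the offers of the plan, and the spare jobs of all remaining suppliers. It has exactly one job from each group, and \eqref{eq:offset} gives $a(R)=\Lambda$. Put $p_j=p_j^+$ for $j\in R$, and $p_j=p_j^-$ otherwise. Then \eqref{eq:length} gives $L_c=e_cM+1$ for every $c$.

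Let $f_1,\ldots,f_N$ be the probes in the order of $\pi$. We claim that $f_c$ follows all jobs of blocks $1,\ldots,c$. These $e_c-c$ jobs are safe, so they lie in the first $e_c-1$ positions. If $f_c$ preceded one of them, these positions would also hold $c$ probes, which is impossible. Therefore $C(\pi,f_c)\ge L_c=e_cM+1$.

The schedule $\sigma$ executes, for $c=1,\ldots,N$, the ballast of $c$ followed by $f_c$. The ballast of $c$ ends at position $e_c-1$. The probe $f_c$ completes at time $e_cM$, and so is credited. Next come the jobs of groups $1,\ldots,T$ that are outside $R$, group by group. Those of group $t$ have positions at most $E+g_t-t$. Then come the tuners. The last of them has position $H$ and completes at time $HM+a(J)-a(R)=D$. The blockers and $R$ end the schedule.

Every job outside $R$ completes by its $d_j^+$. The unsafe bounded jobs stand after position $H$ in $\pi$, so those outside $R$ complete earlier in $\sigma$. Thus all jobs outside $R$ are credited, and $|R|=T$.
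\qed

\bigskip

For $G\subseteq G_0$ with $|G|=\nu$, define a schedule $\pi_G$ as follows. It starts with the keys of $G$, the tuner of customer $1$, and a probe $f_1$. For $c=2,\ldots,N$ it continues with the offers to $c$, the tuner of $c$, and a probe $f_c$. Then come the blockers, and then the remaining jobs. This schedule is regular, with $G(\pi_G)=G$. The probe $f_c$ has position $e_c$ and completes at time $L_c$.

\begin{lemma}\label{lem:converse}
If $Z(\pi_G)>\theta$, then some plan avoids $G$.
\end{lemma}

{\em Proof.}
Take $p$ and $\sigma$ for which the set $R$ of uncredited jobs has at most $T$ elements. Put $q=\sum_{j\notin R}q_j\ge0$.

{\em Step 1: $R$ consists of $T$ group jobs.}
A credited probe completes in $\sigma$ before $\slot{E}$. Hence, among the $E+g_t$ ballast jobs, probes and jobs of groups $1,\ldots,t$, all credited ones complete by $D_t$. By \eqref{eq:slot}, at least $t$ of these $E+g_t$ jobs belong to $R$. The case $t=T$ shows that $|R|=T$, and that $R$ contains no tuner or blocker.

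There are thus exactly $H$ credited jobs other than blockers, and all complete by $D$. Their total length is $HM+a(J)-a(R)+q$. Consequently,
\begin{equation}\label{eq:final}
a(R)\ge\Lambda+q .
\end{equation}
Every group job has $a_j\le K+T$. If $R$ contained a probe or a ballast job, we would have $a(R)\le(T-1)(K+T)$. This contradicts \eqref{eq:final}, because
$$
\Lambda-(T-1)(K+T)\ge K-T^2-\nu-h^*>0 .
$$

{\em Step 2: credited jobs are lengthened only slightly.}
Let $r_t$ be the number of jobs of $R$ in groups $1,\ldots,t$. By Step 1, $r_t\ge t$ and $r_T=T$. Summation by parts gives $\sum_{j\in R}t(j)=\sum_t t-\sum_t(r_t-t)$. Using \eqref{eq:offset}, we can rewrite \eqref{eq:final} as
\begin{equation}\label{eq:master}
q+\sum_{t=1}^T(r_t-t)+(\kappa-\nu)+\sum_{c=1}^N(\bar w_c-\bar h_c)\le0 .
\end{equation}
In particular, $q\le\nu+h^*=\Gamma-1$.

{\em Step 3: every term of \eqref{eq:master} is nonnegative.}
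The ballast of customers $1,\ldots,c$ and the probes $f_1,\ldots,f_c$ are $e_c$ credited jobs of length $M$. In $\sigma$, this ballast completes by $\slot{e_c-1}<L_c$, and these probes complete before $L_c$. Therefore
\begin{equation}\label{eq:probe}
L_c>e_cM\qquad(c=1,\ldots,N).
\end{equation}
For $c=1$, formulas \eqref{eq:length} and \eqref{eq:probe} show that every safe key $j$ has $p_j^+-p_j<1$. Hence
$$
q_j>B-(K+t(j)-1)-1\ge\Gamma>q,
$$
so $j\in R$. Thus $R$ contains all keys of $G$, and $\kappa\ge\nu$.

For any $c$, the same two formulas and the bound $q_o\le\Gamma w(o)$ for $o\in R$ give
$$
0<L_c-e_cM\le1+\Gamma\bar w_c+q-\Gamma\bar h_c\le\Gamma(\bar w_c-\bar h_c+1).
$$
Since $\bar w_c$ and $\bar h_c$ are integers, $\bar w_c\ge\bar h_c$.

It follows that all terms of \eqref{eq:master} are zero. The equalities $r_t=t$ say that $R$ has one job from each group. For a supplier in $G$ this job is its key. The equalities $\bar w_c=\bar h_c$ say that the offers in $R$ deliver exactly $h_c$ to each customer $c$. So these offers form a plan that avoids $G$.
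\qed

\begin{theorem}\label{thm:main}
For every fixed $\varepsilon>0$, \MMR\ with interval processing times and interval due-dates is strongly $\Sigma_2^p$-complete, even if $\max_jp_j^+\le(1+\varepsilon)\min_jp_j^-$. Under the same restriction, deciding whether $Z(\pi)\le\theta$ for a given schedule $\pi$ is strongly coNP-complete.
\end{theorem}

{\em Proof.}
Membership is Lemma \ref{lem:member}. If some $G\subseteq G_0$ of size $\nu$ is avoided by no plan, then $Z(\pi_G)\le\theta$ by Lemma \ref{lem:converse}. Otherwise, Lemmas \ref{lem:irregular} and \ref{lem:plan} give $Z(\pi)>\theta$ for every $\pi$. Moreover, $Z(\pi_G)>\theta$ holds exactly when some plan avoids $G$.

The number of jobs and all offsets are polynomial in the unary size of the \textsc{supply interdiction} instance. A polynomially bounded $M$ therefore satisfies both our lower bound on $M$ and the restriction on the processing times. Both claims now follow from Lemma \ref{lem:supply}.
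\qed

\begin{corollary}\label{cor:mip}
Unless $\mathrm{NP}=\Sigma_2^p$, no pseudo-polynomial time algorithm transforms every instance of \MMR\ into a mixed-integer linear minimization program with optimal value $Z^*$.
\end{corollary}

{\em Proof.}
On unary instances such an algorithm runs in polynomial time. Deciding whether a MIP has a solution of value at most $\theta$ is in NP. By Theorem \ref{thm:main}, a $\Sigma_2^p$-complete problem would be in NP.
\qed

\section{Complexity of the Common Due-Date Case}\label{sec:common}

In this section all jobs have the same exact due-date $d$, as in \cite{drwalp}. The nominal problem is then solved by sorting the jobs by length. We begin by describing when the adversary can make a prefix $P$ of the player's schedule exceed $d$, while keeping a set $A$ on-time.

\begin{lemma}\label{lem:two}
Let $P,A\subseteq J$. A scenario with $p(A)\le d<p(P)$ exists if and only if
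$$
p^-(A)\le d,\qquad p^+(P)>d,\qquad p^-(A\setminus P)<p^+(P\setminus A).
$$
\end{lemma}

{\em Proof.}
Necessity is immediate. For sufficiency, use the upper bounds on $P\setminus A$ and the lower bounds on $A\setminus P$. Give the jobs of $A\cap P$ the total length $\min\{p^+(A\cap P),\,d-p^-(A\setminus P)\}$, which is possible by the first inequality. Then $p(A)\le d$. Depending on which term attains the minimum, the second or the third inequality gives $p(P)>d$.
\qed

\bigskip

The first and third inequalities are two knapsack constraints on $A$. We make them hold simultaneously only when a subset sum equation holds. This is in the spirit of the reduction for min-max regret \textsc{knapsack} \cite{dw}, but here both constraints must come from the processing times alone.

We use the problem \textsc{generalized subset sum}. Given integers $u_i$ $(i\in I)$, $v_i$ $(i\in I')$ and $s$, it asks whether there is $X\subseteq I$ such that $u(X)+v(Y)\ne s$ for all $Y\subseteq I'$. It is $\Sigma_2^p$-complete \cite{berman,su}. Complementing a 0--1 variable changes the sign of its coefficient and shifts the target, so we may assume that all $u_i$ and $v_i$ are positive. We may also assume that $0\le s\le u(I)+v(I')$.

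\begin{theorem}\label{thm:common}
For \MMR\ with interval processing times and a common exact due-date, given in binary, it is $\Sigma_2^p$-complete to decide whether $Z^*\le1$.
\end{theorem}

{\em Proof.}
Membership is Lemma \ref{lem:member}. Given an instance of \textsc{generalized subset sum}, put $W_0=2u(I)+v(I')$ and $Q=2W_0+2$. Append the numbers $Q$ and $2Q$ to the list $v$, and change the target to $s+2Q$. The answer is unchanged, since the new target can be reached only with $2Q$ and without $Q$. From now on $I'$ indexes the extended list. Put
$$
W=2u(I)+v(I')=W_0+3Q,\qquad K=6Q+s,\qquad M=5Q+W_0-s-1 .
$$
As $0\le s\le W_0$, we have
\begin{equation}\label{eq:const}
2Q<M<K,\qquad W+K\le2M,\qquad K+M+1=W+8Q .
\end{equation}

Let $k=|I|+|I'|+4$ and $d=(k+1)M-K$. Note that $d\ge(k-1)M+W>M$. Job $j$ has the processing time interval $[M-\alpha_j,\,M+\beta_j]$. We create:
\begin{itemize}
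\item a {\em $u$-job} with $(\alpha_j,\beta_j)=(u_i,2u_i)$ for each $i\in I$;
\item a {\em $v$-job} with $(\alpha_j,\beta_j)=(v_i,v_i)$ for each $i\in I'$;
\item four {\em risky} jobs with $(\alpha_j,\beta_j)=(Q,d)$;
\item $k+1$ {\em padding} jobs with $(\alpha_j,\beta_j)=(0,0)$.
\end{itemize}

Since $\alpha(J)\le W+4Q<M+K$, no $k+2$ jobs can be on-time in any scenario. Since $M<K$, every set $P$ of $k$ jobs has $p^+(P)\ge kM>d$. So, for $|P|=k$ and $|A|=k+1$, Lemma \ref{lem:two} says that a scenario with $p(A)\le d<p(P)$ exists if and only if
\begin{equation}\label{eq:win}
\alpha(A)\ge K\qquad\text{and}\qquad V:=\beta(P\setminus A)+\alpha(A\setminus P)\ge M+1 .
\end{equation}

Suppose first that some $X\subseteq I$ has $u(X)+v(Y)\ne s+2Q$ for all $Y$. Let $P$ consist of all $v$-jobs, the $u$-jobs outside $X$, and enough padding jobs to make $|P|=k$. Let $\pi$ start with $P$. Its first $k-1$ jobs take at most $(k-1)M+W\le d$ time, so they are always on-time. Thus $Z(\pi)\ge2$ would require a set $A$ of $k+1$ jobs satisfying \eqref{eq:win}.

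Consider the contribution of each job to $\alpha(A)+V$. A $v$-job contributes $v_i$, whether or not it is in $A$. A $u$-job contributes $2u_i$ if it lies in exactly one of $P$ and $A$, and less otherwise. A risky job contributes $2Q$ if it is in $A$, and nothing otherwise. Hence
$$
\alpha(A)+V\le W+8Q=K+M+1 .
$$
So \eqref{eq:win} forces equality here, together with $\alpha(A)=K$. Then $A$ contains all risky jobs, and its $u$-jobs are those of $X$. Its $v$-jobs form a set $Y$ with $u(X)+v(Y)=K-4Q=s+2Q$, a contradiction. Therefore $Z(\pi)\le1$.

Suppose now that every $X$ has a $Y$ with $u(X)+v(Y)=s+2Q$. Take any schedule $\pi$, and let $P$ be the set of its first $k$ jobs. We find a set $A$ of $k+1$ jobs satisfying \eqref{eq:win}. This gives $Z(\pi)\ge(k+1)-(k-1)=2$.

If $P$ contains a risky job, let $A$ consist of the other three risky jobs, all $u$-jobs and $v$-jobs, and two padding jobs. Then $\alpha(A)\ge s+6Q=K$ and $V\ge d\ge M+1$.

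Otherwise, let $X$ index the $u$-jobs outside $P$, and take a corresponding $Y$. Let $A$ consist of the jobs of $X$ and $Y$, all $v$-jobs outside $P$, the four risky jobs, and enough padding jobs. Then $\alpha(A)\ge u(X)+v(Y)+4Q=K$. Every $v$-job outside $Y$ lies in exactly one of $P$ and $A$, so
$$
V\ge2u(I\setminus X)+u(X)+v(I'\setminus Y)+4Q=W-(s+2Q)+4Q=M+1 .
$$
Hence $Z^*\ge2$.
\qed

\begin{corollary}\label{cor:approx}
Unless $\mathrm P^{\mathrm{NP}}=\Sigma_2^p$, no polynomial time algorithm, even with an NP oracle, achieves an approximation ratio below $2$ on the instances of Theorem \ref{thm:common}.
\end{corollary}

{\em Proof.}
The regret is an integer, so such an algorithm returns a schedule with $Z(\pi)\le1$ exactly when $Z^*\le1$. By Lemma \ref{lem:member}, one more oracle call tests this.
\qed

\bigskip

The large numbers in Theorem \ref{thm:common} cannot be avoided unless $\mathrm{NP}=\Sigma_2^p$. For each prefix $P$, the largest set $A$ allowed by Lemma \ref{lem:two} can be found by dynamic programming over the two knapsack constraints. So with unary data the common due-date case is in NP, in contrast to the general case.

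\section{The Case of Exact Processing Times}\label{sec:exact}

We now let only the due-dates be uncertain, as in \cite{drwal}, but allow arbitrary lengths. Call a job {\em exposed} in $\pi$ if $d_j^-<C(\pi,j)\le d_j^+$. An exposed job is unsafe, and it is credited whenever the adversary completes it earlier than the player.

\begin{theorem}\label{thm:exact}
\MMR\ with exact processing times and interval due-dates is strongly NP-complete.
\end{theorem}

{\em Proof.}
Membership is Lemma \ref{lem:member}. We reduce from the strongly NP-complete problem \textsc{3-partition} \cite{gj}. Given are integers $s_1,\ldots,s_{3m}$ with $B/4<s_k<B/2$ and sum $mB$. The question is whether they can be split into $m$ triples of sum $B$. By scaling, assume that all $s_k\ge3$. Put $t_i=(i+1)B+2i$. We create the following jobs, where $\Omega$ denotes their total length:
\begin{itemize}
\item an {\em opener} of length $2$ and {\em items} of lengths $s_1,\ldots,s_{3m}$, all with the due-date interval $[1,\Omega]$;
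\item {\em separators} $z_0,\ldots,z_{m-1}$, where $z_0$ has length $B$, the others have length $2$, and $z_i$ has the interval $[t_i+2,\Omega]$;
\item {\em tests} $x_1,\ldots,x_{m-1}$, where $x_i$ has length $B+2i$ and the interval $[1,t_i-1]$.
\end{itemize}
Only separators can be safe. We show that a partition exists if and only if $Z^*\le3m$.

Given a partition, let $\pi$ execute the opener, $z_0$, the first triple, $z_1$, the second triple, and so on, with the tests at the end. The $i$th triple ends at time $t_i$, and all separators are safe. Suppose that $Z(\pi)>3m$. Then some $\sigma$ credits at least $3m+1$ jobs other than separators. The opener is first in $\pi$, so it cannot be credited. Hence $k\ge1$ tests are credited, and at most $k-1$ items are uncredited.

Let $x_i$ be the credited test of largest index. In $\sigma$, the credited tests and the credited items of the first $i$ triples all complete before $t_i$. But their total length is at least
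$$
(B+2i)+(k-1)B+iB-(k-1)B=t_i,
$$
a contradiction.

Conversely, let $Z(\pi)\le3m$. Moving the first job of $\pi$ to the end credits all safe jobs, and all exposed jobs other than the moved one. The opener and the items are $3m+1$ exposed jobs. So one of them is first in $\pi$, and no further job is exposed. In particular, all separators are safe, and each test $x_i$ completes after $t_i-1$. As $z_0$ is safe, the first job is the opener.

The {\em prefix sum} of an item is its length plus the lengths of the items before it in $\pi$. Suppose that, for some $1\le i<m$, no prefix sum equals $iB$. Let $\sigma$ start with the items in the order of $\pi$, with $x_i$ inserted after those whose prefix sum is less than $iB$. These first items are credited, because the opener no longer precedes them. The test $x_i$ completes by $iB-1+B+2i=t_i-1$, so it is credited.

An item with prefix sum $\lambda>iB$ completes in $\sigma$ at time $\lambda+B+2i$. This item, the items before it, the opener and $z_0,\ldots,z_i$ have total length $\lambda+B+2i+2>t_i+2$. The last of these jobs in $\pi$ cannot be a separator, since separators are safe. So it is the item itself, which therefore completes later in $\pi$ than in $\sigma$.

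Thus $\sigma$ credits all items, $x_i$ and all separators, and $Z(\pi)\ge3m+1$. This contradiction shows that all of $B,2B,\ldots,mB$ are prefix sums, which yields a partition.
\qed

\bigskip

In the experiments of \cite{drwal} on weighted unit jobs, optimizing for the lower bounds of the due-dates performed well. For equal weights this rule has a guarantee.

\begin{theorem}\label{thm:lb}
For exact processing times, every schedule $\pi^-$ that minimizes the number of late jobs for the due-dates $d^-$ satisfies $Z(\pi^-)\le2Z^*+1$.
\end{theorem}

{\em Proof.}
Let $n^-$ and $n^+$ be the largest numbers of on-time jobs for $d^-$ and $d^+$. The schedule $\pi^-$ has $n^-$ safe jobs, so $Z(\pi^-)\le n^+-n^-$.

Let $\pi$ be an optimal robust schedule, with $k$ exposed jobs. If $k\ge1$, moving the first exposed job to the end credits all safe jobs and the other exposed jobs. Hence $Z^*\ge k-1$, which also holds for $k=0$. In an optimal schedule for $d^+$, every on-time job that is not exposed in $\pi$ is credited. As $\pi$ has at most $n^-$ safe jobs, $Z^*\ge n^+-k-n^-$. Adding the two bounds gives $n^+-n^-\le2Z^*+1$.
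\qed

\section{Conclusions}\label{sec:concl}

We have determined the complexity class of the min-max regret number of late jobs for every combination of unit, exact or interval processing times with exact or interval due-dates. With exact processing times the problem stays in NP. With interval processing times it is $\Sigma_2^p$-complete, and with interval due-dates in addition it is so in the strong sense. Unless the polynomial hierarchy collapses, the compact formulation of \cite{drwal} therefore has no counterpart for the general problem, not even a time-indexed one. This supports the use of methods that search over schedules and solve a separate integer program for the adversary, as in \cite{drwalp,dj}.

We do not know whether the problem is strongly $\Sigma_2^p$-hard when the due-dates are exact but distinct. It also remains to find a constant-factor approximation for interval processing times, where Corollary \ref{cor:approx} gives the lower bound $2$, and to decide whether exact processing times admit an approximation scheme. The conjecture of \cite{drwal} on weighted jobs of unit length concerns a different special case, and is not addressed here.

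\end{document}
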